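# Following the Target Curve Through a Speed Drop: A Square-Root Law and Its Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon that meets a change of speed limit should follow a speed profile and keep a constant time headway $T$. Arefizadeh, Talebpour and Zelenko merged these tasks into one: staying close, in Euclidean distance, to a target curve in the state space. This study determines how well a long platoon can do so under arbitrary controls. Consider a positive, nonconstant profile that is constant on each side of a bounded interval and has Lipschitz constant below $1/T$. Let $D_n$ be the least peak distance to the target curve with which $n$ vehicles, starting on that curve, can cross the interval. We show that $D_n/\sqrt n$ converges to the value of a planar variational problem. The limit vanishes exactly when a circle map attached to the profile, its Mather invariant, is a rotation. In that case $D_n$ is bounded. In both cases a bidirectional nearest-neighbor feedback attains the optimal order. A linear speed drop has bounded $D_n$ only at an explicit discrete set of lengths. We also treat periodic ripples above a base speed, with period equal to the base spacing and $T<4$. There the optimal long-run distance divided by $\sqrt n$ has an explicit positive limit, independent of the amplitude.

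## I. Introduction

Platoons of autonomous vehicles promise predictable travel times and flows. To keep this promise along a whole route, they must handle work zones and other places where the desired speed changes. Each vehicle then has two objectives, the local desired speed and a safe spacing, and only one input.

Arefizadeh, Talebpour and Zelenko [1] gave this problem a geometric form. The states in which every vehicle has the desired speed and time headway form a curve, and performance is measured by the Euclidean distance to this *target curve*. They proposed a switching feedback and stated that it makes the curve globally attracting whenever the profile has Lipschitz constant below $1/T$. Their estimate of the distance has a constant that grows exponentially with the number of vehicles.

The two objectives are known to conflict. Besselink and Johansson [2] showed that vehicles share a spatial speed profile exactly when they follow each other with constant delays, and they pointed out the incompatibility with constant time headway. An impossibility result for constant spacing under linear control appears in [3]. These works do not determine how far from the target curve a platoon must go, or how that distance depends on its length.

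The main contribution of this study is an asymptotically exact answer. The optimal distance is either bounded or asymptotic to $\kappa\sqrt n$ with $\kappa>0$, and we identify $\kappa$. In the second case, a speed drop that holds only boundedly many vehicles forces a nonvanishing root-mean-square deviation on an arbitrarily long platoon. Which case occurs is decided by the Mather invariant, a classical object of one-dimensional dynamics [4], [5].

Section II explains the mechanism, and Section III states the results. Sections IV–VI contain the proofs. Section VII evaluates the bounds for the parameters of [1]. Section VIII discusses related work, and Section IX concludes.

## II. Motivation

Suppose that all vehicles follow the speed profile exactly and pass each point $T$ seconds apart. All speed errors vanish. The spacing errors vanish too, except for a bounded number of vehicles near the drop. Judged by these error terms, the drop is a local disturbance.

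The target curve asks for more. Halfway through the crossing, the platoon consists of a long upstream block, a long downstream block, and a short chain of vehicles joining them. On the target curve, the position of one vehicle determines all the others. The short chain therefore acts as a gear between the two blocks.

This gear need not be uniform. When the upstream block advances steadily, the downstream block may have to surge and lag with period $T$. Yet both blocks are supposed to move at constant speed. Any compromise affects a fixed fraction of the platoon, which suggests a distance of order $\sqrt n$ unless the gear is exactly uniform.

## III. Problem Statement and Main Results

As in [1], consider $n\ge2$ vehicles with dynamics

$$\dot x_i=y_i,\qquad \dot y_i=u_i,\qquad i=1,\dots,n. \tag{1}$$

The controls are arbitrary locally integrable functions of time. In particular, centralized and anticipating strategies are allowed. Write $Q=(x_1,\dots,x_n,y_1,\dots,y_n)$. The target curve of a speed profile $v$ is

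$$\Gamma^*=\{Q:\ y_i=v(x_i)\ (1\le i\le n),\quad x_{i-1}=x_i+Ty_i\ (2\le i\le n)\}.$$

Distances are Euclidean. Since they combine positions and speeds, the units are fixed throughout.

**Definition 1.** A *transition* is a nonconstant function $v:\mathbb R\to(0,\infty)$ with Lipschitz constant $M<1/T$ that equals $v_0$ on $(-\infty,0]$ and $v_1$ on some $[L,\infty)$. A *drop* is a nonincreasing transition. For a drop we write $v_1=(1-\rho)v_0$.

**Definition 2.** A *crossing* is a trajectory of (1) with $Q(0)\in\Gamma^*$, $x_1(0)\le0$, and $x_i(t)\to+\infty$ for every $i$. Set

$$D_n=\inf_{\text{crossings}}\ \sup_{t\ge0}\ \operatorname{dist}(Q(t),\Gamma^*).$$

For a transition, $F(x)=x+Tv(x)$ is an increasing bi-Lipschitz homeomorphism of $\mathbb R$. Define $P$ by

$$P(s)=v_0s\quad(s\le0),\qquad P(s+T)=F(P(s))\quad(s\in\mathbb R).$$

Then $\Gamma^*$ consists of the points $Q^*(s)$, $s\in\mathbb R$, with coordinates

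$$x_i^*=P(s-iT),\qquad y_i^*=v(x_i^*).$$

When $P(s)\ge L$, we have $P(s+T)=P(s)+Tv_1$. Hence there is a unique $h:\mathbb R\to\mathbb R$ such that

$$h(s+T)=h(s)+T\ \text{ for all }s,\qquad P(s)=v_1h(s)\ \text{ when }P(s)\ge L. \tag{2}$$

Only boundedly many iterates of $F$ are needed to pass $[0,L]$, so $P$ and $h$ are increasing and bi-Lipschitz.

**Definition 3.** The map $h$, which induces a map of the circle $\mathbb R/T\mathbb Z$, is the *Mather invariant* of the profile. With $g(s)=h(s)-s$, put

$$\omega=\max g-\min g,\qquad \bar g=\tfrac12(\max g+\min g).$$

Thus $\omega=0$ exactly when the circle map is a rotation. Since $h$ is increasing, $\omega<T$.

The following planar problem describes the two blocks of Section II, with $\theta$ the fraction of vehicles downstream. For $\theta\in[0,1]$, let $\mu=(1-\theta)v_0^2$ and $\nu=\theta v_1^2$. For $p=(a,b)$ and $w=(w_1,w_2)$, define

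$$\Lambda_\theta(p,w)=\min_s\big[\mu(a-s)^2+\nu(b-h(s))^2\big]+\mu(w_1-1)^2+\nu(w_2-1)^2. \tag{3}$$

A *path* is a Lipschitz map $p:[0,\infty)\to\mathbb R^2$. Its *$\theta$-cost* is $\operatorname{ess\,sup}_t\Lambda_\theta(p(t),\dot p(t))^{1/2}$. Let $K(\theta)$ be the infimum of the $\theta$-cost over all paths, and set

$$\kappa=\sup_{0<\theta<1}K(\theta).$$

**Theorem 1.** *For every transition, the following statements hold.*

1) *(Exact growth.) We have $\lim_{n\to\infty}D_n/\sqrt n=\kappa$. The limit is the same if only smooth, collision-free crossings are allowed.*

2) *(Size of the limit.)*
$$\frac{v_0v_1}{(4+T)\sqrt{v_0^2+v_1^2}}\ \omega\ \le\ \kappa\ \le\ \frac{v_0v_1}{2(v_0+v_1)}\ \omega .$$

3) *(Feedback of optimal order.) There are constants $C,\delta>0$, independent of $n$, and a smooth feedback in which each vehicle uses only its own state and those of its adjacent vehicles, such that every trajectory approaches $\Gamma^*$ and satisfies*
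$$\operatorname{dist}(Q(t),\Gamma^*)\le C\big(1+\omega\sqrt n+\operatorname{dist}(Q(0),\Gamma^*)\big),\qquad t\ge0. \tag{4}$$
*If $Q(0)$ is within $\delta$ of a point of $\Gamma^*$ with $x_1\le-C$, then no collision occurs and $|u_i|\le C$.*

4) *(No exact tracking.) We have $D_n\ge D_2>0$.*

*In particular, $D_n$ is of order $1$ if $\omega=0$, and of order $\sqrt n$ otherwise.*

The next theorem shows that both cases occur.

**Theorem 2.** *Fix $v_0>v_1>0$ and $0<M<1/T$, and let $q=1-TM$.*

1) *(Linear drops.) Let $v(x)=v_0-Mx$ on $[0,L]$, where $L=(v_0-v_1)/M$. Write $v_1/v_0=q^{k+\alpha}$ with $k$ an integer and $0\le\alpha<1$. Then*
$$\omega=\frac{(1-q^{\alpha})(1-q^{1-\alpha})}{M}.$$
*Hence $D_n$ is bounded if and only if $L$ is one of the lengths*
$$L_k=\frac{T(v_0-v_1)}{1-(v_1/v_0)^{1/k}},\qquad k=1,2,\dots$$

2) *(Worst drops.) The supremum of $\omega$ over all $M$-Lipschitz drops from $v_0$ to $v_1$, of any length, is $\rho T$. It does not depend on $M$.*

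3) *(Correction of a drop.) For each such drop $v$, there is another one, $\tilde v$, with the origin moved to $-Tv_0$, such that $\omega(\tilde v)=0$ and $0\le v-\tilde v\le MTv_0/2$.*

The hypothesis of [1] also allows periodic profiles. For these the obstruction can persist for all time and at arbitrarily small amplitude.

**Theorem 3.** *Let $T<4$, $v_0>0$ and $\ell=Tv_0$. Let $v$ be $\ell$-periodic with Lipschitz constant below $1/T$, and suppose that $v\ge v_0$, with equality exactly on $\ell\mathbb Z$. Let $D_n^\infty$ be the infimum of $\limsup_{t\to\infty}\operatorname{dist}(Q(t),\Gamma^*)$ over all trajectories of (1). Then*

$$\lim_{n\to\infty}\frac{D_n^\infty}{\sqrt n}=\sqrt{v_0^2-E},$$

*where $E\in(0,v_0^2)$ is the unique solution of*

$$\frac1\ell\int_{-\ell/2}^{\ell/2}\sqrt{E+x^2}\,dx=v_0. \tag{5}$$

*Remark.* Item 1) of [1, Theorem 1] asserts that all closed-loop trajectories approach $\Gamma^*$. For the profiles of Theorem 3 and large $n$, no trajectory does so under any control. For transitions, convergence is achievable, but the estimate used in [1] to prove it fails. That estimate bounds the distance by a multiple of the largest initial error term. It would make $\Gamma^*$ invariant, contrary to item 4) above. Its derivation, [1, Lemma 1], does not allow for sliding along the switching set. No result of [1] is used below.

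## IV. Proof of Theorem 1

We first put the planar problem in Euclidean form. Let $V=V(\theta)=\sqrt{\mu+\nu}$. For $0<\theta<1$, set

$$m=\frac{\sqrt{\mu\nu}}{V},\qquad \xi=\frac{\mu a+\nu b}{V},\qquad \zeta=m(b-a).$$

Then $\mu a^2+\nu b^2=\xi^2+\zeta^2$, and the vector $(1,1)$ becomes $(V,0)$. The graph of $h$ becomes the graph of a continuous $VT$-periodic function $\zeta=G(\xi)$ with $\max G-\min G=m\omega$. If $d$ denotes the distance to this graph, then

$$\Lambda_\theta(p,\dot p)=d(\xi,\zeta)^2+(\dot\xi-V)^2+\dot\zeta^2. \tag{6}$$

Four facts follow from (3) and (6).

**(a)** The *straight path* $(t,t+\bar g)$ has $\theta$-cost at most $m\omega/2$. Its cost is zero at $\theta=0,1$ and tends to zero there.

**(b)** We have $K(\theta)<V$. Indeed, for small $\varepsilon>0$ the path $(\varepsilon t,h(\varepsilon t))$ has $d=0$, and both components of its velocity lie in $[c\varepsilon,1]$ for some $c>0$.

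**(c)** For $\theta,\theta'\in(0,1)$,
$$\Lambda_\theta\le\max\Big\{\frac{\theta}{\theta'},\frac{1-\theta}{1-\theta'}\Big\}\Lambda_{\theta'}.$$
So the cost of a fixed path, if finite, is continuous in $\theta\in(0,1)$.

**(d)** A path of cost $r<V$ has $\dot\xi\ge V-r$. It traces the graph, over a half-line, of a bounded function with Lipschitz constant at most $r/\sqrt{V^2-r^2}$. Along it, $b-a$ and $a-\xi/V$ are bounded.

We also fix a smooth function $X$ with $X'>0$ such that

$$X(s)=v_0s\ \text{ near }-\infty,\qquad X(s)=v_1(s+\bar g)\ \text{ near }+\infty. \tag{7}$$

Below, $C$ and $O(1)$ denote quantities bounded independently of $n$ and $t$.

### A. Proof of item 1)

The proof consists of three lemmas. The first extracts a planar path from good crossings. The second connects planar paths, which is needed because $\theta$ changes during a crossing. The third builds a crossing from planar paths.

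**Lemma 1.** $\liminf D_n/\sqrt n\ge\kappa$.

**Proof.** Fix $\theta\in(0,1)$. Suppose that for infinitely many $n$ some crossing stays within $r\sqrt n$ of $\Gamma^*$. It suffices to show that $K(\theta)\le r$.

For each $t$, choose $s(t)$ with $|Q(t)-Q^*(s(t))|\le r\sqrt n$. No regularity of $s(t)$ is needed. Put

$$\bar x=\frac1n\sum_i x_i,\qquad \bar P(s)=\frac1n\sum_iP(s-iT).$$

By the Cauchy–Schwarz inequality,

$$|\bar x(t)-\bar P(s(t))|\le r,\qquad |\dot{\bar x}(t)|\le\max v+r. \tag{8}$$

Let $k=\lfloor\theta n\rfloor\ge1$. The initial state is $Q^*(s_0)$ with $s_0\le T$, and $\bar x\to\infty$. So there is a time $t_n$ with $\bar x(t_n)=\bar P(kT)$. Set $\sigma(t)=s(t_n+t)-kT$. The Lipschitz constant of $\bar P^{-1}$ is at most that of $P^{-1}$, so (8) gives

$$|\sigma(t)|\le C(1+t),\qquad t\ge0. \tag{9}$$

Consider the index sets $I=\{i\le k-\sqrt n\}$ and $J=\{i\ge k+\sqrt n\}$. For large $n$ and $0\le t\le n^{1/3}$, (2) and (9) show that $Q^*(s(t_n+t))$ has coordinates

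$$\begin{aligned}
x_i^*&=v_0\big(\sigma+(k-i)T\big),& y_i^*&=v_0 &&(i\in J),\\
x_i^*&=v_1\big(h(\sigma)+(k-i)T\big),& y_i^*&=v_1 &&(i\in I).
\end{aligned}$$

Define $p_n=(a_n,b_n)$ by

$$a_n(t)=\frac1{|J|}\sum_{i\in J}\Big(\frac{x_i(t_n+t)}{v_0}+(i-k)T\Big),\qquad
b_n(t)=\frac1{|I|}\sum_{i\in I}\Big(\frac{x_i(t_n+t)}{v_1}+(i-k)T\Big).$$

Applying Cauchy–Schwarz within each block gives

$$|J|v_0^2\big[(a_n-\sigma)^2+(\dot a_n-1)^2\big]+|I|v_1^2\big[(b_n-h(\sigma))^2+(\dot b_n-1)^2\big]\le r^2n .$$

Since $|I|/n\to\theta$ and $|J|/n\to1-\theta$, it follows that

$$\Lambda_\theta(p_n,\dot p_n)\le r^2+o(1)\quad\text{uniformly on }[0,n^{1/3}]. \tag{10}$$

The same inequality and (9) bound $p_n(0)$ and $\dot p_n$. Hence a subsequence converges locally uniformly to a path $p$.

Average (10) over $[t,t+\tau]$ and apply Jensen's inequality to the velocity terms. Let $n\to\infty$ and then $\tau\to0$. This gives $\Lambda_\theta(p(t),\dot p(t))\le r^2$ wherever $p$ is differentiable. ∎

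**Lemma 2.** *Let $0<\theta<1$ and $\varepsilon>0$, and let $p^0,p^1$ be paths of $\theta$-cost at most $r<V$. Every sufficiently late point of $p^0$ can be joined to $p^1$ by a Lipschitz arc on which $\Lambda_\theta\le r^2+\varepsilon^2$ almost everywhere. The duration of the arc is bounded independently of the starting point.*

**Proof.** The set $\{d\le r\}$ meets each vertical line in an interval. To see this, note that its section at $\xi$ is a union of intervals centered at the values $G(\xi')$, $|\xi'-\xi|\le r$. These centers form an interval, so the union is connected.

By (d), the two paths trace graphs of bounded Lipschitz functions $f_0,f_1$. Start at a value $\xi_0$ where both are defined. Assume $f_0(\xi_0)\le f_1(\xi_0)$, the other case being symmetric. Put

$$f(\xi)=\max_{\xi_0\le\xi'\le\xi}\Big\{f_0(\xi')+\frac{\varepsilon}{V}(\xi-\xi')\Big\}.$$

This function is Lipschitz and satisfies $f\ge f_0$. It first meets $f_1$ at some

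$$\xi_1\le\xi_0+V(\sup f_1-\inf f_0)/\varepsilon .$$

Traverse its graph over $[\xi_0,\xi_1]$, using the horizontal speed of $p^0$ where $f=f_0$ and the horizontal speed $V$ elsewhere. These speeds lie in $[V-r,V+r]$, so the arc is Lipschitz and has bounded duration.

Almost everywhere on $\{f=f_0\}$ we have $f'=f_0'$. There the position and velocity are those of $p^0$, so $\Lambda_\theta\le r^2$. On $\{f>f_0\}$ we have $f'=\varepsilon/V$, so the velocity is $(V,\varepsilon)$. There $f_0<f\le f_1$, which gives $d\le r$ by the first paragraph. Now apply (6). ∎

**Lemma 3.** *For every $\varepsilon>0$ and all large $n$, there is a smooth, collision-free crossing with*
$$\operatorname{dist}(Q(t),\Gamma^*)^2\le(\kappa+3\varepsilon)^2n+O(1).$$

**Proof.** *Step 1: a planar path with slowly varying weights.* Let $R(\theta)=\min\{\kappa+\varepsilon,V(\theta)\}$. By (a)–(c), each point of $[0,1]$ has a neighborhood on which a single path has cost below $R$. Near $0$ and $1$, the straight path serves.

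By compactness, there are points $0=\theta_0<\dots<\theta_N=1$ and paths $p^1,\dots,p^N$ such that $p^j$ has cost below $R$ on a neighborhood of $[\theta_{j-1},\theta_j]$ in $[0,1]$. We take $p^1$ and $p^N$ straight, and extend $p^1$ to negative times. These choices do not depend on $n$.

For $j=1,\dots,N-1$, follow $p^j$ until $a=nT\theta_j$, and then pass to $p^{j+1}$ by Lemma 2 with $\theta=\theta_j$. By (d), this is possible for large $n$. Call the result $p=(a,b)$. Both $b-a$ and $\dot p$ are $O(1)$.

Let $\vartheta(t)$ be the point of $[0,1]$ nearest to $a(t)/(nT)$. By (d), $\vartheta$ stays within $O(1/n)$ of $[\theta_{j-1},\theta_j]$ while $p^j$ is followed. On the next connecting arc, $\vartheta=\theta_j+O(1/n)$. Hence, by (c), $\Lambda_\vartheta(p,\dot p)\le(\kappa+2\varepsilon)^2$ almost everywhere for large $n$.

The function $\Lambda_\theta(p,w)$ is convex in $w$. It is uniformly continuous in all its arguments when $b-a$ and $w$ are bounded. After convolution with a sufficiently narrow smooth even probability kernel, we may therefore assume that $p$ is smooth and

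$$\Lambda_{\vartheta(t)}(p(t),\dot p(t))\le(\kappa+3\varepsilon)^2\quad\text{for all }t. \tag{11}$$

*Step 2: the vehicles.* Choose a smooth function $\chi$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, that varies so slowly that

$$v_1\sup|b-a-\bar g|\cdot\sup|\chi'|<\min X'.$$

It can be chosen independently of $n$. Define

$$x_i(t)=X(a-iT)+v_1(b-a-\bar g)\,\chi(a-iT).$$

At each time, the right-hand side is strictly increasing in the argument $a-iT$. Thus $x_{i-1}>x_i$. For very negative $t$ we have $x_i=v_0(t-iT)$, which is a state on $\Gamma^*$. Starting from such a time gives a smooth, collision-free crossing.

Choose a minimizer $s$ in (3) for $\theta=\vartheta(t)$. It can be taken between $a$ and $h^{-1}(b)$, so $s-a=O(1)$. For a sufficiently large constant $C$, the two coordinates of $Q(t)-Q^*(s)$ belonging to vehicle $i$ are

$$\begin{cases}v_0\,(a-s,\ \dot a-1)&\text{if }a-iT\le-C,\\ v_1\,(b-h(s),\ \dot b-1)&\text{if }a-iT\ge C.\end{cases}$$

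These cases contain $(1-\vartheta)n+O(1)$ and $\vartheta n+O(1)$ vehicles, respectively. The remaining $O(1)$ vehicles each contribute $O(1)$. Therefore

$$|Q(t)-Q^*(s)|^2\le n\,\Lambda_\vartheta(p,\dot p)+O(1),$$

and (11) completes the proof. ∎

Lemmas 1 and 3 prove item 1).

### B. Proof of item 2)

By Cauchy–Schwarz,

$$m^{-2}=\mu^{-1}+\nu^{-1}\ge(v_0^{-1}+v_1^{-1})^2.$$

Together with (a), this gives the upper bound.

For the lower bound, take $\theta=v_0^2/(v_0^2+v_1^2)$. Then

$$\mu=\nu=\frac{v_0^2v_1^2}{v_0^2+v_1^2},\qquad V=\sqrt{2\mu},\qquad \xi=\frac V2(a+b),\qquad \zeta=\frac V2(b-a).$$

Since $h$ is increasing, $G$ is $1$-Lipschitz. We show that the cost $r$ of any path satisfies $r\ge\sqrt\mu\,\omega/(4+T)$. If $r\ge\sqrt\mu$, this follows from $\omega<T$.

If $r<\sqrt\mu$, then by (d) the path traces the graph of a function $f$ with Lipschitz constant at most $\sqrt2\,r/V$. Also $|f-G|\le\sqrt2\,r$, because $d\le r$ and $G$ is $1$-Lipschitz. The domain of $f$ contains a maximum point and a minimum point of $G$ at most $VT/2$ apart. Comparing the values at these points gives

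$$\frac{V\omega}{2}\le2\sqrt2\,r+\frac{\sqrt2\,r}{V}\cdot\frac{VT}{2},$$

which is the required inequality. ∎

### C. Proof of item 3)

Use the coordinates $\sigma_i=X^{-1}(x_i)+iT$, with $X$ from (7). Let $A$ be the Laplacian of the path graph:

$$(A\sigma)_i=\sum_{1\le j\le n,\ |j-i|=1}(\sigma_i-\sigma_j).$$

It is symmetric and positive semidefinite, has norm at most $4$, and has kernel spanned by $\mathbf 1=(1,\dots,1)$. Apply the feedback

$$u_i=X''(\sigma_i-iT)\,\dot\sigma_i^2+X'(\sigma_i-iT)\big(\mathbf 1-\dot\sigma-A\sigma-A\dot\sigma\big)_i, \tag{12}$$

where $\dot\sigma_i=y_i/X'(X^{-1}(x_i))$. It is smooth and involves only adjacent vehicles.

Fix any $s\in\mathbb R$, and put $\psi=\sigma-(s+t)\mathbf 1$ and $e=\dot\psi+A\psi$. The closed loop becomes

$$\dot\psi=-A\psi+e,\qquad \dot e=-e.$$

Thus $|\psi(t)|\le|\psi(0)|+|e(0)|$ and $|\dot\psi(t)|\le4|\psi(t)|+|e(0)|$. Consequently,

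$$|\psi(t)|+|\dot\psi(t)|\le C\big(|\psi(0)|+|\dot\psi(0)|\big). \tag{13}$$

Moreover, $\psi$ converges to a multiple of $\mathbf 1$, and $\dot\psi\to0$.

Let $Q^X(s)$ be the state with $x_i=X(s-iT)$ and $y_i=X'(s-iT)$. We have

$$y_i-X'(s+t-iT)=X'(\sigma_i-iT)\dot\psi_i+\big[X'(\sigma_i-iT)-X'(s+t-iT)\big].$$

Since $X'$, $1/X'$ and $X''$ are bounded, $|Q(t)-Q^X(s+t)|$ and $|\psi|+|\dot\psi|$ are comparable, with constants independent of $n$. So (13) yields

$$|Q(t)-Q^X(s+t)|\le C\,|Q(0)-Q^X(s)|. \tag{14}$$

Now compare $Q^X(s)$ with $Q^*(s)$. Far upstream, their coordinates agree. Far downstream, their speeds agree and their positions differ by at most $v_1\omega/2$. The remaining $O(1)$ coordinates differ by $O(1)$. Hence, for all $s$,

$$|Q^X(s)-Q^*(s)|\le C(1+\omega\sqrt n). \tag{15}$$

Choosing $Q^*(s)$ nearest to $Q(0)$ and combining (14) with (15) proves (4). Every trajectory approaches $\Gamma^*$, because $\psi$ converges to a multiple of $\mathbf 1$, $\dot\psi\to0$, and $Q^X(s)\in\Gamma^*$ for all large $s$.

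Finally, a point of $\Gamma^*$ whose leader is sufficiently far upstream equals $Q^X(s)$ for some $s$. If $Q(0)$ is within a small enough $\delta$ of it, (13) gives $|\psi|+|\dot\psi|<T/2$ for all time. Then

$$X^{-1}(x_{i-1})-X^{-1}(x_i)=T+\psi_{i-1}-\psi_i>0,$$

and (12) is bounded independently of $n$. ∎

### D. Proof of item 4)

Keeping only the first two vehicles turns a crossing into a crossing and does not increase the distance. Hence $D_n\ge D_2$.

Suppose that $D_2=0$. Take crossings whose peak distances tend to zero, and restart each at a time when $x_1=0$. The speed and spacing errors are Lipschitz functions of the state that vanish on $\Gamma^*$, so they tend to zero uniformly. By the Arzelà–Ascoli theorem, a subsequence converges to a motion with

$$\dot x_1=v(x_1),\qquad \dot x_2=v(x_2),\qquad x_1=x_2+T\dot x_2,\qquad x_1(0)=0.$$

Take $L>0$ minimal in Definition 1, and let $x_1(t_1)=L$. For $t\ge t_1$ we have $T\ddot x_2=v_1-\dot x_2$. Since $\dot x_2=v_1$ eventually, uniqueness for this linear equation gives $\dot x_2=v_1$ for all $t\ge t_1$. Thus $v=v_1$ on $[x_2(t_1),\infty)$. As $x_2(t_1)<L$, this contradicts minimality. ∎

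## V. Proof of Theorem 2

The chain rule for bi-Lipschitz maps gives, for almost every $s$,

$$h'(s)=\frac{v_0}{v_1}\prod_{j\in\mathbb Z}F'\big(P(s+jT)\big). \tag{16}$$

Only finitely many factors differ from $1$.

### A. Proof of item 1)

Each point of the orbit $P(s+jT)$ that lies in $(0,L)$ contributes a factor $q$ to (16). For $0<s<T$, the first positive point of the orbit is $v_0s$. There the quantity $v_0-Mx$ equals $v_0(1-Ms)=v_0q^\tau$ for some $\tau\in(0,1)$.

Each application of $F$ to a point of $(0,L)$ multiplies this quantity by $q$. A positive point lies in $(0,L)$ exactly when the quantity exceeds $v_1=v_0q^{k+\alpha}$. So the orbit has $k+1$ points in $(0,L)$ if $\tau<\alpha$, and $k$ points otherwise.

The condition $\tau<\alpha$ means $s<s_*:=(1-q^\alpha)/M$. Therefore

$$h'=q^{1-\alpha}<1\ \text{ on }(0,s_*),\qquad h'=q^{-\alpha}\ge1\ \text{ on }(s_*,T).$$

It follows that $\omega=s_*(1-q^{1-\alpha})$. This vanishes exactly when $\alpha=0$, that is, when $L=L_k$. Theorem 1 gives the last assertion. ∎

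### B. Proof of item 2)

For a drop, $0<F'\le1$. By (16), $-1\le g'\le\rho/(1-\rho)$. In each period, $g$ must rise by $\omega$ and fall by $\omega$. Hence

$$\frac{1-\rho}{\rho}\,\omega+\omega\le T,$$

which is $\omega\le\rho T$.

For sharpness, take $N$ with $q^N<1-\rho$, and let $\lambda=\rho Tv_0/(1-q^N)<Tv_0$. Define

$$w_j=v_0-\frac{\lambda(1-q^j)}{T},\qquad c_0=0,\qquad c_{j+1}=c_j+Tw_j,\qquad J_j=[c_j,\,c_j+\lambda q^j].$$

The intervals $J_j$ are disjoint, since $Tw_j-\lambda q^j=Tv_0-\lambda>0$. Let $v$ start from $v_0$, have slope $-M$ on $J_0,\dots,J_{N-1}$, and have slope zero elsewhere.

Since $w_j-w_{j+1}=M\lambda q^j$ and $w_N=v_1$, this is a drop to $v_1$ with $v(c_j)=w_j$. Moreover, $F(J_j)=J_{j+1}$ for $j<N$, so $F$ also carries each gap between these intervals into the flat part that follows the next interval. An orbit starting in $(\lambda,Tv_0)$ therefore avoids all the sloping parts.

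By (16), $g'=\rho/(1-\rho)$ on $(\lambda/v_0,T)$. Thus

$$\omega\ge\frac{\rho}{1-\rho}\Big(T-\frac{\lambda}{v_0}\Big)\longrightarrow\rho T\qquad(N\to\infty).\qquad∎$$

### C. Proof of item 3)

Let $\dot Y=v(Y)$ with $Y(0)=0$, and define

$$\tilde v(Y(t))=\frac{Y(t+T)-Y(t)}{T}. \tag{17}$$

This profile equals $v_0$ on $(-\infty,-Tv_0]$ and $v_1$ on $[L,\infty)$. Since $-M\dot Y\le\ddot Y\le0$ almost everywhere,

$$\tilde v'(Y(t))=\frac1T\Big(\frac{\dot Y(t+T)}{\dot Y(t)}-1\Big)\in\Big[\frac{e^{-MT}-1}{T},\,0\Big]\subset[-M,0].$$

Averaging $0\le\dot Y(t)-\dot Y(t+\tau)\le Mv_0\tau$ over $\tau\in[0,T]$ gives the bound on $v-\tilde v$.

Finally, the map $x\mapsto x+T\tilde v(x)$ sends $Y(t)$ to $Y(t+T)$. So the function $P$ of the profile $\tilde v$ is $Y$, up to translations of time and position. It is affine near $+\infty$, and hence $\omega(\tilde v)=0$. ∎

## VI. Proof of Theorem 3

The left-hand side of (5) is continuous and strictly increasing in $E$. It equals $\ell/4<v_0$ at $E=0$ and exceeds $v_0$ at $E=v_0^2$. So $E$ is well defined.

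Put $z_i=x_i+i\ell$, and let

$$Z=\{Q:\ x_i\in\ell\mathbb Z,\ y_i=v_0\text{ for all }i\}.$$

Call a point of $Z$ a *step* if there are integers $j$ and $0\le k\le n$ such that $z_i=(j+1)\ell$ for $i\le k$ and $z_i=j\ell$ for $i>k$.

**Lemma 4.** *Every point of $\Gamma^*$ is within $o(\sqrt n)$ of $Z$, and every step is within $o(\sqrt n)$ of $\Gamma^*$. Both estimates are uniform in the point.*

**Proof.** On $\Gamma^*$ we have $z_{i-1}=\varphi(z_i)$, where $\varphi(z)=z+T(v(z)-v_0)$. This increasing homeomorphism fixes $\ell\mathbb Z$. Each of its other orbits increases from some $j\ell$ to $(j+1)\ell$.

Outside the $\varepsilon$-neighborhood of $\ell\mathbb Z$, the increment $\varphi(z)-z$ has a positive lower bound. So each orbit has at most $N(\varepsilon)$ points there, for some finite $N(\varepsilon)$. Inside the neighborhood, $|v-v_0|\le\varepsilon/T$. Rounding each $z_i$ to a nearest multiple of $\ell$, and each $y_i$ to $v_0$, therefore moves a point of $\Gamma^*$ by at most

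$$C\big(\varepsilon\sqrt n+\sqrt{N(\varepsilon)}\big).$$

This proves the first claim. For the second, round the orbit with $z_k=(j+\frac12)\ell$, breaking the tie upward. The result is the step with parameters $j$ and $k$. ∎

Let $W(x)=\operatorname{dist}(x,\ell\mathbb Z)^2$ and $U=\sqrt{E+W}$. Then

$$\operatorname{dist}(Q,Z)^2=\sum_i\big[W(x_i)+(y_i-v_0)^2\big].$$

Completing the square gives

$$W(x)+(\dot x-v_0)^2=v_0^2-E+\big(\dot x-U(x)\big)^2+2\dot x\,\big(U(x)-v_0\big). \tag{18}$$

By (5), the last term is the time derivative of a bounded periodic function of $x$. Averaging (18) over long time intervals shows that every trajectory satisfies

$$\limsup_{t\to\infty}\operatorname{dist}(Q(t),Z)^2\ge n(v_0^2-E).$$

The first claim of Lemma 4 now gives the lower bound.

For the upper bound, let $\dot Y=U(Y)$, and let $\tau>0$ satisfy $Y(t+\tau)=Y(t)+\ell$. Set

$$x_i(t)=Y(t-i\tau/n)-i\ell.$$

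The values $z_i$ decrease with $i$ and span less than $\ell$. Hence some nearest point of $Z$ is a step.

The quantity $\operatorname{dist}(Q(t),Z)^2/n$ is a Riemann sum for the mean of the continuous $\tau$-periodic function $W(Y)+(\dot Y-v_0)^2$. By (18), that mean is $v_0^2-E$. The sums converge uniformly in $t$, and the second claim of Lemma 4 completes the proof. ∎

## VII. Numerical Examples

The following values come from the formulas above. We use the parameters of [1]: $T=1$ s, $v_0=20$ m/s and $v_1=10$ m/s. Theorem 1 then gives $1.78\,\omega\le\kappa\le3.34\,\omega$.

| Profile | $\omega$ | Limit of optimal distance divided by $\sqrt n$ |
|---|---|---|
| Linear drop of length 500 m, as in [1] | $\approx0.0043$ | between $0.0077$ and $0.0144$ |
| Linear drop of length $L_{34}\approx495.53$ m or $L_{35}\approx509.96$ m | $0$ | $0$, with $D_n$ bounded |
| Staircase of Section V-B, any $0<M<1$, $N$ large | close to $0.5$ | above $0.89$ |
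| Ripple of Theorem 3, period 20 m | not defined | $\approx5.7$ |

On the road considered in [1], the effect is small in size, and changing the length by less than one percent removes it. The last two rows show that a small slope or a small amplitude does not by itself make it small.

## VIII. Discussion

The closest earlier statement is the incompatibility noted in [2], and item 4) of Theorem 1 is a version of it. That incompatibility holds for every transition and already appears with two vehicles. It cannot distinguish the lengths $L_k$ from other lengths. To our knowledge, neither the dichotomy nor the limits in Theorems 1 and 3 have been obtained before.

Impossibility results for string stability, such as [6], concern disturbances and controllers with local information. Our lower bounds need no disturbance and no restriction on information. They use only positions and speeds, so they remain valid under actuator lag or saturation. Recent nonlinear designs [7], [8] give safety and string stability when following a leader's motion, which is a different task from following a profile fixed to the road.

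Several tools are borrowed.

- The invariant (2) is Mather's construction, applied to the headway map $F$. For $C^2$ diffeomorphisms of an interval without interior fixed points, it is the classical obstruction to embedding the map in a $C^1$ flow [4]. For the piecewise linear version, which goes back to Brin and Squier, see [5].
- Mather also observed that a localized perturbation can cancel the invariant; see [9, Section 2.4]. Formula (17) is an explicit cancellation that preserves monotonicity and the slope bound. It resembles input shaping [10].
- In the coordinates $\sigma_i$, the feedback (12) is a standard bidirectional linear law, as in [11]. Its nominal motions follow the delay-based policy of [2].
- Identity (18) is the usual solution of the one-dimensional cell problem in homogenization [12].

The results have limits. They concern the Euclidean distance of [1], and Section II shows that the spacing and speed errors can stay localized while this distance grows. The feedback (12) needs the follower's state as well as the predecessor's. It attains the optimal order, whereas the exact constant $\kappa$ is approached by planned trajectories. In Theorem 3 the period is exactly resonant, and the ripple is fixed before $n\to\infty$.

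## IX. Conclusion

For a speed transition, the best achievable distance to the target curve is governed by the Mather invariant of the profile. The distance is bounded in the platoon length when the invariant is a rotation. Otherwise it is asymptotic to $\kappa\sqrt n$ with $\kappa>0$. No control can remove this growth, but for a drop it disappears once the profile is averaged over one headway of travel. Whether a nearest-neighbor feedback can attain the exact constant $\kappa$ remains open.
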